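# Information Design for Hybrid Work Schedules under a Persistent Infection Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid workplace has different occupancy targets on different days, and workers remember what they have been told. We ask how a planner should disclose a fixed infection risk over $T$ days to maximize the probability that occupancy is acceptable on every day. We use the model of Shah, Amin and Jaillet, who study $T=1$. The risk has a continuous prior $F$ on $[0,M]$, each daily target is a finite union of ranges that does not depend on the risk, and workers learn only from public signals.

We determine an optimal mechanism for every such schedule. It works *inside-out*: among the states in which it gives up on the schedule, it gives up last in the most extreme ones. When each day has a single range, the mechanism is deterministic, partitions the risk into at most $T+2$ intervals, and is given by an explicit backward recursion in one parameter. For unions of ranges, it is the limit of a monotone iteration.

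Two consequences follow. We obtain the sharp bound on the probability of $n$ upcrossings for a uniformly integrable martingale with a given terminal law. We also show that, for belief targets in a fixed interior interval around the prior mean, a continuous risk retains a horizon-independent fraction of the value of a binary risk if and only if $\log(F(1-F))$ is integrable on $[0,M]$.

## 1 Introduction

### 1.1 Motivation and Focus

Public information about infection risk changes how many people come to work. Shah, Amin and Jaillet (2023) use this to steer occupancy into an acceptable set. If the set is a single range, their optimal mechanism either says nothing or announces whether the risk lies in one tail of its distribution. It gives up on that tail in order to move the belief in all other states.

Hybrid work, however, is organized by schedules. A planner may want a sparse office on Monday, a busy one on Tuesday, and a sparse one again on Wednesday. If the risk stays the same during the week, these goals compete. Monday's announcement cannot be withdrawn, and a tail that has been ruled out cannot be used again. In the example of Sec. 6, using the optimal one-day mechanism each morning meets this three-day schedule with probability zero. The optimal probability is about $0.229$.

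This leads to our question: *How should a planner release information about a persistent risk so that workers follow an entire occupancy schedule, and how likely is she to succeed?*

### 1.2 Our setting and main contributions

We repeat the game of Shah, Amin and Jaillet for $T$ days with one draw of a bounded, continuously distributed risk. The planner commits to a sequence of public signals, which are the workers' only source of information. She succeeds if each day's equilibrium lies in that day's state-independent target set.

In Sec. 3 we solve the *gap-free* schedules, which include all schedules with one range per day. Theorem 1 shows that the planner should choose an interval of states on which to succeed. Working backward in time, she then adds the lowest or highest unused states as each day requires. The resulting mechanism has a monotone partitional structure with at most $T+2$ intervals. Corollary 1 turns this into a sharp upcrossing inequality.

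In Sec. 4 we allow several ranges per day, so that beliefs may have to branch. Theorem 2 shows that the inside-out order is still optimal. It identifies the states in which the planner succeeds as the limit of an increasing sequence of sets.

In Sec. 5 we compare a continuous risk with a risk that is either $0$ or $M$. Theorem 3 gives the exact condition on $F$ under which the first can imitate the second for arbitrarily long, losing only a constant factor in probability, while beliefs stay in a fixed interior interval.

### 1.3 Related Work

The model and the one-day results are due to Shah, Amin and Jaillet (2022, 2023). They build on Kamenica and Gentzkow (2011) and on the binary-risk model of de Véricourt, Gurkan and Wang (2021). A talk on their project (Amin 2022) also considers dynamic provision to long-run agents over an uncertain horizon. Ely, Galeotti and Steiner (2021) study rotations that the organization imposes, whereas ours must be induced. Ely, Frankel and Kamenica (2015) and Renault, Solan and Vieille (2017) design belief processes on finite state spaces for other objectives.

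The closest mathematical results concern martingales. Dubins (1962) bounds the probability of $n$ upcrossings without fixing the terminal law. With the terminal law fixed, the sharp bound for reaching one level is due to Blackwell and Dubins (1963) and Dubins and Gilat (1978). Cox and Obłój (2011) solve the problem of touching two levels in either order. Their answer has four cases, and unions of a tail and an interval already appear in it. Cox, Hobson and Obłój (2008) treat convex functions of local time. We solve the problem of visiting any number of sets in a prescribed order, for which we know of no earlier solution.

Several of our tools are borrowed. The success interval in Sec. 3 is the shadow of an atom (Beiglböck and Juillet 2016), and our lazy path is the play operator of hysteresis theory. The sweeps of Sec. 4 are a form of the filling scheme of Rost (1971). Our exchange argument follows the path-swapping idea of Beiglböck, Cox and Huesmann (2017), and the iteration resembles deferred acceptance (Gale and Shapley 1962). We prove the versions that we need.

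## 2 Model and Problem Formulation

### 2.1 Agents and Information Environment

The risk $\theta$ has a continuous distribution $F$ on $\Theta=[0,M]$ with mean $\mu^\circ$. We write $F$ for both the distribution function and the measure. Let $Q(u)=\inf\{x:F(x)\ge u\}$. The rank $U=F(\theta)$ is uniform on $[0,1]$, and $\theta=Q(U)$ almost surely.

A *mechanism* is a joint distribution of $\theta$ and public signals $i_1,\dots,i_T$. On day $t$ the agents hold the posterior mean
$$\mu_t=\mathbb E[\theta\mid i_1,\dots,i_t].$$
They learn nothing else about $\theta$ during these $T$ days.

Each day a unit mass of non-atomic agents choose where to work. Remote work pays zero. If a mass $y$ works remotely, in-person work pays $v-\theta c_1(y)-c_2(y)$ to an agent with private value $v\sim G$. Agents play the one-day equilibrium at their current belief. Under the assumptions of Shah, Amin and Jaillet (2023, Proposition 1 and Lemma 1), the remote mass is $m(\mu_t)$, where
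$$m(\mu)=\inf\{y\ge0:G^{-1}(y)\ge c_1(y)\mu+c_2(y)\}$$
is continuous and non-decreasing. We use no other property of the game.

### 2.2 Planner preferences and information design problem

On day $t$ the planner accepts remote masses in $\mathcal Y_t$, a union of at most $K$ closed intervals. Then $S_t=m^{-1}(\mathcal Y_t)\subseteq\Theta$ is also such a union, which we assume is nonempty. We call $(S_1,\dots,S_T)$ the *schedule*. The planner's value is
$$V^*=\sup\ \mathbb P\{\mu_t\in S_t\text{ for all }t=1,\dots,T\},$$
where the supremum is over all mechanisms.

## 3 Gap-Free Schedules

### 3.1 Regimes

The *lazy path* starts at $z_0=\mu^\circ$, and $z_t$ is the point of the convex hull $\operatorname{conv}S_t$ nearest to $z_{t-1}$. Each day falls into one of the four regimes of the one-day problem, with $z_{t-1}$ in place of the prior mean:

- (R1): $z_{t-1}\in S_t$.
- (R2): $z_{t-1}>\max S_t$.
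- (R3): $z_{t-1}<\min S_t$.
- (R4): $z_{t-1}$ lies in a gap between two intervals of $S_t$.

A schedule is *gap-free* if no day is in R4, or equivalently if $z_t\in S_t$ for all $t$. This always holds when $K=1$.

A *chain* is a sequence of measurable functions $1\ge g_1\ge\dots\ge g_T\ge0$ on $[0,1]$ with $\int_0^1 g_t\,(Q-z_t)=0$ for all $t$. One can read $g_t(u)$ as the probability of still following the lazy path on day $t$ when $U=u$. The next lemma shows that it never helps to move beliefs farther than necessary. All proofs are in the Appendix.

**Lemma 1.** *Let $A_1\supseteq\dots\supseteq A_T$ be events of positive probability with $\mathbb E[\theta\mid A_t]\in\operatorname{conv}S_t$ for all $t$. Then some chain has $\int_0^1 g_T\ge\mathbb P(A_T)$.*

### 3.2 Optimal mechanism with monotone partitional structure

**Definition 1.** For $q\in(0,1]$, the *backward pass* $\mathbf{BP}(q)$ is the following procedure.

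1. Choose an interval $J\subseteq[0,1]$ of length $q$ on which $Q$ has average $z_T$. Let $L(\alpha)$ be the lowest part of $[0,1]\setminus J$ of total length $\alpha$, and $H(\beta)$ the highest part of total length $\beta$. Put $E(\alpha,\beta)=L(\alpha)\cup J\cup H(\beta)$ and $\alpha_T=\beta_T=0$.
2. For $t=T,\dots,2$:
   - If $z_{t-1}\le z_t$, set $\beta_{t-1}=\beta_t$. Let $\alpha_{t-1}$ be the least $\alpha\in[\alpha_t,1-q-\beta_t]$ such that $Q$ has average $z_{t-1}$ on $E(\alpha,\beta_t)$.
   - If $z_{t-1}>z_t$, set $\alpha_{t-1}=\alpha_t$. Let $\beta_{t-1}$ be the least $\beta\in[\beta_t,1-q-\alpha_t]$ such that $Q$ has average $z_{t-1}$ on $E(\alpha_t,\beta)$.

The pass *succeeds* if all these choices exist.

A successful pass gives nested sets $E_t=E(\alpha_t,\beta_t)$ with $E_T=J$. The two endpoints of $J$ and the $T-1$ further cuts divide $[0,1]$ into at most $T+2$ intervals, which we call cells.

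The mechanism $\pi_q$ announces "continue" on day $t$ if $U\in E_t$, and otherwise names the cell containing $U$. The signal sequence is a function of the cell and identifies it. Thus $\pi_q$ has a monotone partitional structure in the sense of Shah, Amin and Jaillet.

**Theorem 1.** *Let the schedule be gap-free. Then $\mathbf{BP}(q)$ succeeds if and only if $q\le V^*$. If $V^*>0$, the mechanism $\pi_{V^*}$ is optimal. It is deterministic, uses at most $T+2$ intervals, and almost surely meets the schedule exactly when $U\in J$.*

Hence bisection finds $V^*$ to accuracy $\epsilon$ by solving $O(T\log(1/\epsilon))$ scalar equations. For $T=1$, the longest admissible $J$ is a tail or all of $[0,1]$, which recovers Theorem 1 of Shah, Amin and Jaillet (2023).

Read forward in time, $\pi_q$ first removes the moderate states outside $J$ and then moves outward. The repeated one-day mechanism does the opposite, removing the extremes first.

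The proof needs neither boundedness nor continuity of $F$. It therefore gives a version of Dubins' inequality with a prescribed terminal law. An upcrossing of $[a,b]$ is a passage from a value at most $a$ to a later value at least $b$.

**Corollary 1.** *Let $F$ be any law on $\mathbb R$ with finite mean, let $a<b$, and let $n\ge1$. Consider the schedule $(-\infty,a],[b,\infty),(-\infty,a],\dots$ of length $2n$. Let $q_n$ be the largest $q$ for which $\mathbf{BP}(q)$ succeeds, or $0$ if there is none. Every uniformly integrable discrete-time martingale whose limit has law $F$ satisfies*
$$\mathbb P\{\text{at least }n\text{ upcrossings of }[a,b]\}\le q_n,$$
*and some such martingale attains equality.*

## 4 General Set-Based Schedules

In R4 the belief can move to either side of a gap, so we must track a distribution of beliefs.

### 4.1 Sweeps

For a finite measure $\lambda$ on $\Theta$, let $P_\lambda(x)=\int(x-\theta)_+\,d\lambda(\theta)$, so that $P_\lambda''=\lambda$. Write $\lambda\preceq\eta$ if $\int\phi\,d\lambda\le\int\phi\,d\eta$ for all convex $\phi$. Equivalently, $P_\eta-P_\lambda$ is nonnegative and vanishes outside $(0,M)$.

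**Definition 2.** Let $\lambda$ be finitely supported, $S\subseteq\Theta$ closed, and $R$ a finite atomless measure on $\Theta$. A *sweep* of $\lambda$ onto $(S,R)$ is a pair of measures $(\nu,\rho)$ such that $\nu$ is concentrated on $S$, $\lambda\preceq\nu+\rho$, and the open set
$$O=\{P_{\nu+\rho}>P_\lambda\}$$
satisfies $O\cap S=\emptyset$ and $\rho=R|_O$. We call $O$ the *region* of the sweep.

Informally, the mass $\lambda$ spreads while keeping its mean. It fills the available measure $R$ wherever it passes, and it stops on reaching $S$. A sweep is unique when it exists, and $\nu$ is again finitely supported (Lemma 4).

### 4.2 Optimal design

Given an open set $J\subseteq\Theta$ of states reserved for success, the *forward pass* is as follows.

1. Start from $\nu_0=\delta_{\mu^\circ}$.
2. For $t=1,\dots,T$, let $R_t$ be $F$ restricted to the complement of $J\cup O_1\cup\dots\cup O_{t-1}$. Let $(\nu_t,\rho_t)$ be the sweep of $\nu_{t-1}$ onto $(S_t,R_t)$, with region $O_t$.
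3. Sweep $\nu_T$ onto $(\emptyset,F)$, and call the region $\Psi(J)$.

Here $\nu_t$ describes the beliefs that are still on schedule, and $\rho_t$ the states given up on day $t$. The set $\Psi(J)$ consists of the states needed to support the final beliefs.

**Theorem 2.** *Let $F$ be continuous, and let each $S_t$ be a union of at most $K$ closed intervals. The sets $J^0=\emptyset$ and $J^{k+1}=\Psi(J^k)$ are well defined. They increase to a union $J^*$ of at most $2KT+1$ intervals, and*
$$V^*=F(J^*).$$
*Moreover, there are intervals $I_1\subseteq\dots\subseteq I_T$ containing $\mu^\circ$ and an optimal mechanism with the following almost sure behavior. It meets the schedule exactly when $\theta\in J^*$. Otherwise, it stays on schedule until the first day $t$ with $\theta\in I_t$, and on that day it discloses $\theta$.*

Several ranges per day may thus split the success set into pieces, but the other states are still given up from the inside out.

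## 5 Long Schedules

The *binary model* replaces $F$ by the prior on $\{0,M\}$ with mean $\mu^\circ$. Its posterior-mean processes are all the $\Theta$-valued martingales started at $\mu^\circ$. Its value for any schedule is therefore at least $V^*$.

Fix $0<a<\mu^\circ<b<M$. The *rotation* has $S_t=\{b\}$ on odd days and $S_t=\{a\}$ on even days. By Theorem 1, the targets $[b,M]$ and $[0,a]$ give the same value. Let $V_T^*$ and $B_T$ be the values of the $T$-day rotation under $F$ and in the binary model. The argument of Dubins (1962), recalled in the Appendix, gives
$$B_1=\frac{\mu^\circ}{b},\qquad \frac{B_t}{B_{t-1}}=\begin{cases}(M-b)/(M-a),&t\text{ even},\\ a/b,&t\ge3\text{ odd}.\end{cases}\tag{1}$$

A planner with a continuous risk loses more than this at every switch. The next theorem says when these extra losses have a bounded cumulative effect.

**Theorem 3.** *Let $F$ be continuous and $0<a<\mu^\circ<b<M$. The following are equivalent.*

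*(i)* $\displaystyle\int_0^M\log\frac1{F(x)(1-F(x))}\,dx<\infty$.

*(ii) There is $c>0$ such that, for every $T$ and every posterior-mean process $X$ of the binary model, some mechanism for $F$ satisfies*
$$\mathbb P\{(\mu_1,\dots,\mu_T)\in A\}\ge c\,\mathbb P\{(X_1,\dots,X_T)\in A\}\quad\text{for all Borel }A\subseteq[a,b]^T.$$

*(iii)* $\inf_T V_T^*/B_T>0$.

Under (i), every schedule with targets in $[a,b]$ has value within a fixed factor of its binary value, including schedules with days in R4. Condition (i) holds for all beta priors on $[0,M]$. It fails if $F(x)=e^{-1/x}$ near $0$, so full support is not enough.

## 6 Computational Study

Let $F$ be uniform on $[0,10]$, $G$ uniform on $[0,6]$, $c_1(y)=1-y$ and $c_2=0$. Then $m(\mu)=\mu/(6+\mu)$. Suppose the planner wants at least 50% of workers remote on odd days and at most 40% on even days. The belief targets are $\mu_t\ge6$ and $\mu_t\le4$. Each step of the backward pass is a piecewise quadratic equation, and the success probabilities to three decimals are:

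| $T$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| One-day optimum, repeated | 0.800 | 0.400 | 0 | 0 | 0 |
| Optimal mechanism | 0.800 | 0.400 | 0.229 | 0.117 | 0.073 |
| Binary model | 0.833 | 0.556 | 0.370 | 0.247 | 0.165 |

The repeated one-day mechanism keeps the states $[2,10]$ on day 1 and $[2,6]$ on day 2. After that, no signal can raise the mean to $6$.

For $T=3$, the optimal mechanism keeps approximately the following states:

| Day | States kept | Posterior mean |
|---|---|---|
| 1 | $[0,1.38]\cup[4.86,10]$ | 6 |
| 2 | $[0,1.38]\cup[4.86,7.14]$ | 4 |
| 3 | $[4.86,7.14]$ | 6 |

It keeps the safest states in play on day 1, although they work against that day's target. They lower the belief on day 2, and ruling them out raises it on day 3.

## 7 Concluding Remarks

A planner who must meet several occupancy targets with one persistent risk should save the extreme states for last. We showed that this order is optimal for every state-independent set-based schedule, and that a monotone partition suffices for gap-free schedules. Even so, by (1) the probability of sustaining a rotation decays at least geometrically.

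We have no convergence rate for the iteration in Theorem 2. Our results also do not cover risk-dependent targets, private learning by workers, or a planner who maximizes the expected number of days on target.

## References

Amin S (2022). Information provision for managing a congestion-prone hub. Talk at Politecnico di Torino, joint work with S. Shah and P. Jaillet.

Beiglböck M, Cox AMG, Huesmann M (2017). Optimal transport and Skorokhod embedding. *Invent. Math.* 208.

Beiglböck M, Juillet N (2016). On a problem of optimal transport under marginal martingale constraints. *Ann. Probab.* 44.

Blackwell D, Dubins LE (1963). A converse to the dominated convergence theorem. *Illinois J. Math.* 7.

Cox AMG, Hobson D, Obłój J (2008). Pathwise inequalities for local time: applications to Skorokhod embeddings and optimal stopping. *Ann. Appl. Probab.* 18.

Cox AMG, Obłój J (2011). Robust hedging of double touch barrier options. *SIAM J. Financial Math.* 2. arXiv:0808.4012.

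de Véricourt F, Gurkan H, Wang S (2021). Informing the public about a pandemic. *Management Sci.* 67.

Dubins LE (1962). Rises and upcrossings of nonnegative martingales. *Illinois J. Math.* 6.

Dubins LE, Gilat D (1978). On the distribution of maxima of martingales. *Proc. Amer. Math. Soc.* 68.

Ely J, Frankel A, Kamenica E (2015). Suspense and surprise. *J. Political Econ.* 123.

Ely J, Galeotti A, Steiner J (2021). Rotation as contagion mitigation. *Management Sci.* 67.

Gale D, Shapley LS (1962). College admissions and the stability of marriage. *Amer. Math. Monthly* 69.

Kamenica E, Gentzkow M (2011). Bayesian persuasion. *Amer. Econ. Rev.* 101.

Renault J, Solan E, Vieille N (2017). Optimal dynamic information provision. *Games Econ. Behav.* 104.

Rost H (1971). The stopping distributions of a Markov process. *Invent. Math.* 14.

Shah S, Amin S, Jaillet P (2022). Optimal information provision for strategic hybrid workers. arXiv:2205.02732.

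Shah S, Amin S, Jaillet P (2023). Information design for hybrid work under infectious disease transmission risk. arXiv:2312.04073.

Strassen V (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.

## A Appendix

### A.1 Proofs for Sec. 3

In this subsection we use only that $\theta=Q(U)$, with $U$ uniform and $Q$ non-decreasing and integrable. Unmarked integrals are over $[0,1]$. Since $Q$ is non-decreasing,
$$\int_0^\alpha Q\le\int gQ\le\int_{1-\alpha}^1Q\qquad\text{whenever }0\le g\le1\text{ and }\int g=\alpha.\tag{2}$$

**Proof of Lemma 1.** Put $f_0=1$ and $f_t(u)=\mathbb P(A_t\mid U=u)$, and interpolate linearly to define $f_s$ for real $s\in[0,T]$. These functions decrease in $s$. The average $y(s)=\int f_sQ/\int f_s$ is continuous, with $y(0)=\mu^\circ$ and $y(t)\in\operatorname{conv}S_t$.

Let $s_0=0$, and let $s_t$ be the first $s\ge s_{t-1}$ with $y(s)\in\operatorname{conv}S_t$. By induction, $s_t\le t$. A continuous path first meets a closed interval at the point nearest its start, so $y(s_t)=z_t$. Hence $g_t=f_{s_t}$ is a chain, and $g_T\ge f_T$. ∎

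**Proof of Theorem 1.** The set of chains is weak-* compact in $(L^\infty)^T$, so $\int g_T$ has a maximum $q^*$.

Given a mechanism of positive value, let $A_t$ be the event that the first $t$ targets are met. It is determined by the first $t$ signals, so $\mathbb E[\theta\mid A_t]=\mathbb E[\mu_t\mid A_t]\in\operatorname{conv}S_t$. Lemma 1 gives $V^*\le q^*$.

If $\mathbf{BP}(q)$ succeeds, then under $\pi_q$ we have $\mu_t=z_t\in S_t$ on $\{U\in E_t\}$. The schedule is met when $U\in J$, so $q\le V^*$. All assertions will follow once we show that $\mathbf{BP}(q)$ succeeds for every $0<q\le q^*$. By scaling, fix a chain with $\int g_T=q$.

*Claim 1. The interval $J$ exists. If $0\le g\le1-g_T$ and $\int g=\alpha$, then*
$$\int_{L(\alpha)}Q\le\int gQ\le\int_{H(\alpha)}Q.\tag{3}$$

By (2), $qz_T=\int g_TQ$ lies between $\int_0^qQ$ and $\int_{1-q}^1Q$. Sliding an interval of length $q$ gives $J=[j,j+q]$ with $\int_JQ=qz_T$.

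If $\alpha\le j$, the first inequality in (3) is (2). Otherwise $L(\alpha)\cup J=[0,\alpha+q]$, and we apply (2) to $g+g_T$ and subtract $qz_T$. The second inequality is symmetric. This proves Claim 1.

Write $g_t=\ell_t+g_T+h_t$. Here $\ell_t$ is the sum of $g_{s-1}-g_s$ over the days $s>t$ with $z_{s-1}\le z_s$, and $h_t$ is the sum over the other days $s>t$.

*Claim 2. For $t=T,\dots,1$, the pass defines $\alpha_t$ and $\beta_t$, and*
$$\alpha_t\le\int\ell_t,\qquad\beta_t\le\int h_t,\qquad\int_{H(\beta_t)}(Q-z_t)\le\int h_t\,(Q-z_t).\tag{4}$$

Both $\mathbb 1_{E_t}$ and $g_t$ integrate $Q-z_t$ to zero, and $\mathbb 1_J$ and $g_T$ have the same mass and $Q$-integral. The last inequality in (4) is therefore equivalent to its mirror image,
$$\int_{L(\alpha_t)}(z_t-Q)\le\int\ell_t\,(z_t-Q).\tag{5}$$

At $t=T$ all terms vanish. Assume (4) for some $t\ge2$, and suppose first that $z:=z_{t-1}\le z_t$. Then $h_{t-1}=h_t$. Adding $z_t-z$ times the second inequality in (4) to the third gives
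$$\int_{H(\beta_t)}(Q-z)\le\int h_{t-1}(Q-z).\tag{6}$$

Let $\bar\alpha=\int\ell_{t-1}$. We have $\alpha_t\le\bar\alpha\le1-q-\beta_t$, by (4) and $g_{t-1}\le1$. The continuous function $\psi(\alpha)=\int_{E(\alpha,\beta_t)}(Q-z)$ satisfies $\psi(\alpha_t)\ge0$. By (3) and (6),
$$\psi(\bar\alpha)\le\int(\ell_{t-1}+g_T+h_{t-1})(Q-z)=0.$$
Thus $\alpha_{t-1}$ exists and is at most $\bar\alpha$. Together with (6), this is (4) at $t-1$.

If $z_{t-1}>z_t$, exchange the roles of low and high states and use (5). This proves Claim 2, so the pass succeeds. ∎

**Proof of Corollary 1.** Let $X$ be the martingale. After enlarging the probability space, write $X_\infty=Q(U)$ with $U$ uniform. Let $\tau_1\le\dots\le\tau_{2n}$ be the successive entrance times of $X$ into the sets of the schedule, and put $A_t=\{\tau_t<\infty\}$. Then $A_{2n}$ is the event of at least $n$ upcrossings.

If $\mathbb P(A_{2n})>0$, optional stopping gives $\mathbb E[X_\infty\mid A_t]=\mathbb E[X_{\tau_t}\mid A_t]\in S_t$. Lemma 1 and the preceding proof give $\mathbb P(A_{2n})\le q^*=q_n$. If $q_n>0$, equality is attained by the posterior means of $\pi_{q_n}$ followed by disclosure of $Q(U)$. ∎

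### A.2 Proofs for Sec. 4

We use the theorem of Strassen (1965): $\lambda\preceq\eta$ if and only if $\eta$ is the image of $\lambda$ under a Markov kernel $k$ with $\int y\,k(x,dy)=x$. We call such a kernel mean-preserving.

A *plan* consists of measures $\nu_t$ concentrated on $S_t$ for $1\le t\le T$, and measures $\rho_t$ on $\Theta$ for $1\le t\le T+1$, such that
$$\nu_{t-1}\preceq\nu_t+\rho_t\quad(1\le t\le T+1),\qquad\sum_{t=1}^{T+1}\rho_t=F.\tag{7}$$
Here $\nu_0=\delta_{\mu^\circ}$, $\nu_{T+1}=0$ and $S_{T+1}=\emptyset$. The *value* of the plan is $\rho_{T+1}(\Theta)$.

**Lemma 2.** *$V^*$ is the largest value of a plan. Every plan is implemented by a mechanism in which $\rho_t$, for $t\le T$, is the law of $\theta$ on the event that the mechanism gives up and discloses $\theta$ on day $t$. Until it gives up, the mechanism is on schedule.*

*Proof.* Given a mechanism, let $A_t$ be the event that the first $t$ targets are met, with $A_0$ certain and $A_{T+1}$ empty. Let $\nu_t$ be the unnormalized law of $\mu_t$ on $A_t$, and $\rho_t$ that of $\theta$ on $A_{t-1}\setminus A_t$. The conditional Jensen inequality gives (7), and the value is $\mathbb P(A_T)$.

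Given a plan, start a particle at $\mu^\circ$. At step $t$, if it is not frozen, move it by a mean-preserving kernel from $\nu_{t-1}$ to $\nu_t+\rho_t$. Then freeze it with probability $d\rho_t/d(\nu_t+\rho_t)$. Its position after step $T+1$ has law $F$, and we call it $\theta$. Let $i_t$ be the position and status after step $t$. The position is a martingale, so it equals $\mu_t$.

Finally, the set of plans is weakly compact, and it is nonempty because we may take $\rho_1=F$. ∎

The next lemma says that a little mass can be stopped wherever mass is passing.

**Lemma 3.** *Let $\lambda\preceq\eta$, and let $\gamma$ be a finite measure that gives positive mass to $\{P_\eta>P_\lambda\}$. There are measures $\gamma_0\le\gamma$ and $\eta_0\le\eta$ such that*
$$\gamma_0\preceq\eta_0,\qquad\int x^2d\gamma_0<\int x^2d\eta_0,\qquad\lambda\preceq\eta-\eta_0+\gamma_0.$$

*Proof.* Choose $x_0$ in the support of $\gamma$ with $2e:=P_\eta(x_0)-P_\lambda(x_0)>0$. Let $\Lambda$ be a supporting line of $P_\eta$ at $x_0$, lowered by $e$. Then $\Lambda\le P_\eta-e$ everywhere, and $\Lambda>P_\lambda$ on an open interval $N\subset(0,M)$ containing $x_0$.

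Take $d>0$ with $[x_0-2d,x_0+2d]\subset N$. Let $\gamma_0=\epsilon\gamma|_{[x_0-d,x_0+d]}$, and let $\gamma_1$ be the average of its translates by $d$ and $-d$. Choose $\epsilon\in(0,1]$ so small that $P_{\gamma_1}\le e$ on $\Theta$.

Define $\Phi=\max\{P_\lambda,\Lambda+P_{\gamma_1}\}$ on $\Theta$ and $\Phi=P_\lambda$ elsewhere. Then $P_\lambda\le\Phi\le P_\eta$, so $\Phi$ agrees with $P_\lambda$ at $0$ and $M$ and is convex on $\mathbb R$. Hence $\Phi=P_\xi$ for a measure with $\lambda\preceq\xi\preceq\eta$. On $N$ we have $\xi=\gamma_1$, so $\gamma_1\le\xi$.

Let $\eta_0$ be the image of $\gamma_1$ under a mean-preserving kernel from $\xi$ to $\eta$. Then $\gamma_0\preceq\gamma_1\preceq\eta_0$, and the first of these steps strictly increases the second moment.

The function $P_{\xi-\gamma_1+\gamma_0}$ equals $\Lambda+P_{\gamma_0}$ on $N$ and $\Phi$ elsewhere. It is therefore at least $P_\lambda$, and
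$$\lambda\preceq\xi-\gamma_1+\gamma_0\preceq\eta-\eta_0+\gamma_0.\qquad∎$$

**Lemma 4.** *Let $\lambda$ be finitely supported and $S\subseteq\Theta$ closed.*

*(a) Suppose $\lambda\preceq\nu+\rho$, where $\nu$ is concentrated on $S$ and $\rho$ is atomless. Put $u=P_{\nu+\rho}-P_\lambda$, and suppose $O=\{u>0\}$ is disjoint from $S$. Then every component of $O$ contains an atom of $\lambda$, and $\rho$ is concentrated on $O$. The measure $\nu$ is concentrated on the atoms of $\lambda$ and the finitely many endpoints of $O$.*

*(b) Suppose $\tilde\lambda\ge\lambda$ has a sweep $(\tilde\nu,\tilde\rho)$ onto $(S,\tilde R)$, and $R\ge\tilde R$ is finite and atomless. Then $\lambda$ has a unique sweep $(\nu,\rho)$ onto $(S,R)$. It satisfies $\nu\le\tilde\nu$ and $u\le\tilde u$, where $\tilde u=P_{\tilde\nu+\tilde\rho}-P_{\tilde\lambda}$.*

*Proof.* (a) We have $u''=\nu+\rho-\lambda$. On a component with no atom of $\lambda$, the function $u$ would be positive, convex and zero at both ends, which is impossible. So $O$ has finitely many components. Outside its closure $u=0$, and hence $\nu+\rho=\lambda$ there. The rest follows because $\rho$ is atomless and $\nu(O)=0$.

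(b) Consider the pairs $(\nu,\rho)$ with $\nu$ concentrated on $S$, $\rho\le R$ and $\lambda\preceq\nu+\rho$. This set is weakly compact. It is nonempty, as we see by applying to $\lambda$ a mean-preserving kernel from $\tilde\lambda$ to $\tilde\nu+\tilde\rho$.

Choose a pair minimizing the second moment of $\nu+\rho$. If some $x$ were in $O\cap S$, Lemma 3 with $\gamma=\delta_x$ would improve it. If $(R-\rho)(O)>0$, Lemma 3 with $\gamma=R-\rho$ would improve it. By (a), the pair is a sweep.

Now take any sweep of $\lambda$ onto $(S,R)$. The open set $\{u>\tilde u\}$ lies in $O$. On it, $\nu$ and $\tilde\nu$ vanish and $\rho=R\ge\tilde\rho$, so
$$(u-\tilde u)''=(\rho-\tilde\rho)+(\tilde\lambda-\lambda)\ge0.$$
As in (a), this set must be empty.

At $x\in S$ we have $u(x)=\tilde u(x)=0$, so $u\le\tilde u$ implies that the slope of $u$ jumps at $x$ by no more than that of $\tilde u$. That is, $\nu\{x\}-\lambda\{x\}\le\tilde\nu\{x\}-\tilde\lambda\{x\}$, which gives $\nu\le\tilde\nu$. The same comparison with identical data gives uniqueness. ∎

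**Proof of Theorem 2.** Among the plans of largest value, keep those that minimize $\int x^2d\rho_{T+1}$. Among these, fix one that minimizes
$$W=\sum_{t=1}^T\int x^2\,d(\nu_t+\rho_1+\dots+\rho_t).$$
These choices exist by compactness. Put $u_t=P_{\nu_t+\rho_t}-P_{\nu_{t-1}}$, $O_t=\{u_t>0\}$ and $J^*=O_{T+1}$. In Claims 1–3, $t\le T$.

*Claim 1. $\rho_t(J^*)=0$.*

Otherwise apply Lemma 3 to $\nu_T\preceq\rho_{T+1}$ with $\gamma=\rho_t$. Move $\gamma_0$ from $\rho_t$ to $\rho_{T+1}$, and move $\eta_0$ the other way. The result is a plan of the same value with smaller $\int x^2d\rho_{T+1}$, a contradiction.

*Claim 2. $O_t\cap S_t=\emptyset$.*

If $x$ lies in both sets, apply Lemma 3 to $\nu_{t-1}\preceq\nu_t+\rho_t$ with $\gamma=\delta_x$. Write $\eta_0=\hat\nu+\hat\rho$ with $\hat\nu\le\nu_t$ and $\hat\rho\le\rho_t$. Replace $\nu_t$ by $\nu_t-\hat\nu+\gamma_0$, and move $\hat\rho$ from $\rho_t$ to $\rho_{t+1}$.

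Constraint $t$ in (7) holds by the lemma. Constraint $t+1$ holds because
$$\nu_t-\hat\nu+\gamma_0\preceq\nu_t+\hat\rho\preceq\nu_{t+1}+\rho_{t+1}+\hat\rho.$$
If $t=T$ and $\hat\rho\ne0$, the value increases. Otherwise $\rho_{T+1}$ is unchanged and $W$ decreases. Both are impossible.

*Claim 3. $\rho_r(O_t)=0$ for $t<r\le T$.*

Otherwise apply Lemma 3 to $\nu_{t-1}\preceq\nu_t+\rho_t$ with $\gamma=\rho_r$, and split $\eta_0=\hat\nu_t+\hat\rho_t$ as before. For $t<s<r$, take the image of $\hat\nu_{s-1}$ under a mean-preserving kernel for constraint $s$. Split it as $\hat\nu_s+\hat\rho_s$ with $\hat\nu_s\le\nu_s$ and $\hat\rho_s\le\rho_s$. Then
$$\gamma_0\preceq\eta_0\preceq\hat\nu_s+\hat\rho_t+\dots+\hat\rho_s\qquad(t\le s<r).\tag{8}$$

For $t\le s<r$, subtract $\hat\nu_s$ from $\nu_s$ and move $\hat\rho_s$ from $\rho_s$ to $\rho_r$. Also move $\gamma_0$ from $\rho_r$ to $\rho_t$.

Constraint $t$ holds by the lemma, and those for $t<s<r$ hold with the same kernels. For constraint $r$, add (8) at $s=r-1$ to $\nu_{r-1}\preceq\nu_r+\rho_r$ and rearrange:
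$$\nu_{r-1}-\hat\nu_{r-1}\preceq\nu_r+\rho_r-\gamma_0+\hat\rho_t+\dots+\hat\rho_{r-1}.$$
So we have a plan with the same $\rho_{T+1}$. By (8), terms $t,\dots,r-1$ of $W$ strictly decrease, and the others are unchanged. This is a contradiction.

*Structure of the plan.* By Claim 2 and Lemma 4(a), applied for $t=1,\dots,T+1$ in turn, each $\nu_t$ is finitely supported and each $\rho_t$ is concentrated on $O_t$. By Claims 1 and 3, for $t\le T$ the measure $\rho_t$ is concentrated on
$$D_t=O_t\setminus(J^*\cup O_1\cup\dots\cup O_{t-1}).$$
The sets $D_1,\dots,D_T,J^*$ are disjoint, and the $\rho_t$ sum to $F$. Therefore $\rho_t=F|_{D_t}$ and $\rho_{T+1}=F|_{J^*}$. Thus the plan is the forward pass from $J^*$, so $\Psi(J^*)=J^*$ and $V^*=F(J^*)$.

Let $I_t=\{\mu^\circ\}\cup\overline O_1\cup\dots\cup\overline O_t$. By Lemma 4(a) and induction, the atoms of $\nu_t$ lie in $I_t$, and each component of $O_{t+1}$ contains one of them. Hence each $I_t$ is an interval. It differs from $O_1\cup\dots\cup O_t$ by finitely many points, so Lemma 2 gives the stated mechanism.

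Every atom of $\nu_t$ is an atom of $\nu_{t-1}$ or a boundary point of $S_t$. So $\nu_T$ has at most $2KT+1$ atoms, and $J^*$ has at most that many components.

*Convergence.* Suppose $J\subseteq\tilde J$ and the forward pass from $\tilde J$ is defined. Apply Lemma 4(b) day by day. Smaller regions on earlier days leave a larger available measure $R_t$, so the pass from $J$ is defined, and all its regions and functions $u_t$ are no larger than those from $\tilde J$. Consequently $J^0\subseteq J^1\subseteq\dots\subseteq J^*$.

Use the superscript $k$ for the pass from $J^k$. The regions $O_t^k$ increase in $k$, and $u_t^k\le u_t$. The measures $\rho_1^k,\dots,\rho_{T+1}^k$ are the restrictions of $F$ to the sets
$$O_t^k\setminus(J^k\cup O_1^k\cup\dots\cup O_{t-1}^k)\quad(t\le T)\qquad\text{and}\qquad J^{k+1}.$$
The indicators of these sets converge pointwise to indicators of disjoint sets. So $\sum_t\rho_t^k$ converges in total variation to a restriction of $F$. Each sum has mass one, so the limit is $F$.

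Telescoping now gives
$$\sum_{t=1}^{T+1}u_t^k\longrightarrow P_F-P_{\nu_0}=\sum_{t=1}^{T+1}u_t.$$
Since $u_t^k\le u_t$ for every $t$, we obtain $u_{T+1}^k\to u_{T+1}$. Hence $\bigcup_kJ^k=J^*$. ∎

### A.3 Proofs for Sec. 5

We first verify (1). For any prior on $\Theta$ with mean $\mu^\circ$ and any mechanism, let $A_t$ be the event that the first $t$ targets of the rotation are met, and put $p_t=\mathbb P(A_t)$. Then $bp_1\le\mu^\circ$. For odd $t\ge3$,
$$bp_t=\mathbb E[\theta;A_t]\le\mathbb E[\theta;A_{t-1}]=ap_{t-1}.$$
For even $t$, use $M-\theta$ in the same way. The martingale that jumps to $0$ or $M$ when it misses a target attains all these bounds. This proves (1). It also shows that $p_t/B_t$ is non-increasing and at most one.

**Proof of Theorem 3.** By Fubini's theorem,
$$C_-:=\int_0^1\frac{Q(s)}s\,ds=\int_0^M\log\frac1F,\qquad C_+:=\int_0^1\frac{M-Q(1-s)}s\,ds=\int_0^M\log\frac1{1-F}.$$

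*(i) implies (ii).* Condition (i) forces $0<F<1$ on $(0,M)$. Choose $\alpha_0,\beta_0>0$ with $Q<a$ on $(0,\alpha_0]$ and $Q>b$ on $[1-\beta_0,1)$. After shrinking one of them, $Q$ has average $\mu^\circ$ on the union of these two intervals.

A *two-block belief* about $U$ is a mixture of the uniform laws on $[0,\alpha]$ and $[1-\beta,1]$, with $0<\alpha\le\alpha_0$ and $0<\beta\le\beta_0$. Suppose it gives $\theta$ a mean $x\in[a,b]$. We use two operations.

*Splitting.* The two block means lie on opposite sides of $[a,b]$. A signal that depends only on the block can therefore induce any distribution of posterior means on $[a,b]$ with mean $x$. The posteriors are two-block beliefs with the same $\alpha$ and $\beta$.

*Trimming.* To raise the mean to $x'\in(x,b]$, announce whether $U\in(\alpha',\alpha]$, and give up if it is. As $\alpha'$ decreases to $0$, the remaining mean rises continuously to a limit above $b$. So some $\alpha'>0$ gives mean $x'$.

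Let $w$ be the density of the low block, and put $N(s)=\mathbb E[\theta;U\notin(s,\alpha]]$ under the current belief. Then $N'(s)=wQ(s)$ almost everywhere. The event has probability at least $ws$ and conditional mean at least $a$, so $N(s)\ge aws$. The probability of not giving up is thus
$$\frac{N(\alpha')}{x'}=\frac x{x'}\,\frac{N(\alpha')}{N(\alpha)}\ge\frac x{x'}\exp\Big(-\frac1a\int_{\alpha'}^\alpha\frac{Q(s)}s\,ds\Big).\tag{9}$$
To lower the mean, trim the high block. The same bound holds with $M-x$, $M-x'$, $M-b$ and $M-Q(1-s)$ in place of $x$, $x'$, $a$ and $Q(s)$, and with the integral over $[\beta',\beta]$.

The mechanism first announces whether $U\in[0,\alpha_0]\cup[1-\beta_0,1]$, and gives up if not. Suppose it has produced the means $x_0=\mu^\circ,x_1,\dots,x_{t-1}$ without giving up. Let $\kappa$ be the conditional law of $X_t$ given this history, restricted to $[a,b]$. If $\kappa=0$, give up. Otherwise let $r$ be its mass and $x'$ the mean of $\kappa/r$. Trim to $x'$ if necessary, and then split according to $\kappa/r$.

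Since $X$ is a $\Theta$-valued martingale, $rx'\le x_{t-1}$ and $r(M-x')\le M-x_{t-1}$. So the mechanism's transition measure is at least $\kappa$ times the exponential factor in (9) or its mirror image. Along any path, the trimmed intervals are disjoint. Multiplying over the days proves (ii) with
$$c=(\alpha_0+\beta_0)\exp\Big(-\frac{C_-}a-\frac{C_+}{M-b}\Big).$$

*(ii) implies (iii).* Take $A=\{(b,a,b,\dots)\}$.

*(iii) implies (i).* Suppose $V_T^*\ge cB_T$ for all $T$, with $c>0$. Fix $T$ and take the mechanism of Theorem 1. Let $p_t$ be the length of $E_t$. The calculation that proved (1) applies to the events $\{U\in E_t\}$, so $p_t/B_t$ is non-increasing and lies in $[c,1]$.

Put $\varepsilon=1-a/b$. For odd $t\ge3$, the set removed on day $t$ is $\Delta_t=L(\alpha_{t-1})\setminus L(\alpha_t)$. It lies above $\alpha_t$, and its length is $p_{t-1}-p_t\ge\varepsilon p_{t-1}$. If also $t\le T-2$, then
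$$\alpha_t\ge|\Delta_{t+2}|\ge\varepsilon p_{t+1}\ge\varepsilon cB_{t+1}.$$
Since $bp_t=ap_{t-1}-\int_{\Delta_t}Q$, we obtain
$$\frac{p_t}{B_t}\le\frac{p_{t-1}}{B_{t-1}}\exp\Big(-\frac\varepsilon a\,Q(\varepsilon cB_{t+1})\Big).$$

Multiplying over these days and letting $T\to\infty$ gives
$$\sum_{j\ge2}Q(\varepsilon cB_{2j})\le\frac a\varepsilon\log\frac1c.$$
The sequence $B_{2j}$ is geometric with ratio in $(0,1)$, and $Q$ is bounded and non-decreasing. Hence $C_-<\infty$. The same argument on even days, applied to $M-\theta$, gives $C_+<\infty$. ∎
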